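# A Short Analysis of Optimal PAC Multiple Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task of choosing $K$ of $n$ stochastic arms so that their average mean is within $\epsilon$ of the best possible. Zhou, Chen and Li (2014) proved that their algorithm OptMAI succeeds with probability $1-\delta$ using $O\big(\frac{n}{\epsilon^2}(1+\frac{\ln(1/\delta)}{K})\big)$ samples. We prove this theorem in about a page, for the same algorithm, for all parameters, and with an explicit constant. An exchange argument bounds the loss of each round by a weighted sum of absolute estimation errors, with weights fixed before the round begins. One application of Markov's inequality then controls the entire run. The only concentration result we quote is Hoeffding's lemma. We also derive the two matching lower bounds from a single construction.

## 1 Introduction

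In multiple arm identification, a learner has access to $n$ arms. Each pull of arm $i$ returns an independent reward from an unknown distribution on $[0,1]$ with mean $\theta_i$. The learner must select $K$ good arms using few pulls. In crowdsourcing, for example, the arms are workers and a pull is a test question.

For the analysis, label the arms so that $\theta_1\ge\dots\ge\theta_n$. We assume $1\le K<n$, since there is nothing to choose when $K=n$. The *aggregate regret* of a set $T$ of $K$ arms is

$$\mathcal L_T=\frac1K\Big(\sum_{i=1}^K\theta_i-\sum_{i\in T}\theta_i\Big),$$

and $T$ is *$\epsilon$-optimal* if $\mathcal L_T\le\epsilon$. Zhou et al. (2014) introduced this objective and determined its sample complexity. The difficulty is that their bound contains neither $\ln n$ nor $\ln K$, and that $\ln(1/\delta)$ is divided by $K$. With so few samples, one cannot require every estimate to be accurate.

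Our contributions are the following.

1. **Sections 3 & 4:** We give a new proof of the main theorem of Zhou et al. (2014, Theorem 4.3). With budget $Q$, the output of OptMAI satisfies
$$\mathcal L_T\le104\sqrt{\frac nQ}\left(1+\sqrt{\frac{\ln(1/\delta)}K}\right)$$
with probability at least $1-\delta$. The proof rests on one deterministic inequality, which covers both stages of the algorithm, and one moment bound for a single arm.

2. **Section 5:** As a supplement, we obtain their two lower bounds for $K\le n/2$ from one calculation. The upper bound does not depend on this part.

## 2 Related Works

The closest work is the original analysis by Zhou et al. (2014), which has a separate probabilistic argument for each stage of OptMAI. For the first stage, it places a threshold near the median true mean and controls two events. One needs a purpose-built Chernoff-type inequality, and the other a binomial tail bound. For the second stage, it compares the accepted and rejected sets with their ideal counterparts and takes a union bound over subsets of arms. Finally, it divides the failure probability among the rounds. Their Appendix D simplifies the second stage by changing the algorithm, but still needs the whole analysis of the first.

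We keep their algorithm and their measure of progress, which is the value of the best solution still available. We need no threshold, no count of inaccurate arms, no union bound, and no confidence level for individual rounds.

For $K=1$, the optimal rate is achieved by the median elimination algorithm of Even-Dar et al. (2006). Its analysis shows that if the best arm is discarded, then with high probability some accurately estimated survivor can replace it. Yao et al. (2026, Lemma A.2) give a concise recent version. Our exchange argument descends from this idea. The change is that we take the *most* accurately estimated survivors and bound their errors by an average. This holds for every outcome of the samples and for every $K$. Also for $K=1$, Zhao et al. (2023) obtain the minimax simple regret with a variant of sequential halving.

For general $K$, the later results we know do not recover the full theorem. Cao et al. (2015) obtain a stronger, elementwise guarantee at the higher cost $O(n\epsilon^{-2}\ln(K/\delta))$. The matroid algorithm of Chen et al. (2016) matches the bound of Zhou et al. in a restricted range of $K$ and $\delta$. The instance-dependent bound of Chen et al. (2017) becomes $O(n\epsilon^{-2}(\ln(1/\epsilon)+\ln(1/\delta)))$ in the worst case.

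Our probabilistic tools are standard. Multiplying conditional moment bounds is the method of Hoeffding (1963) and Azuma (1967). Section 5 combines the change-of-measure inequality of Kaufmann et al. (2016) with two ideas used by Zhou et al.: hiding one arm, and perturbing a block of $K$ arms. The second of these extends an argument of Mannor & Tsitsiklis (2004).

## 3 Algorithm

We recall OptMAI with its two subroutines written inline. In round $r$, the set $S_r$ holds the active arms and $T_r$ holds the accepted arms.

> **Algorithm 1: OptMAI (Zhou et al., 2014)**
>
> **Input:** $n,K,Q$. Set $\beta=\frac34e^{1/5}$, $S_0=[n]=\{1,\dots,n\}$ and $T_0=\emptyset$.
>
> For $r=0,1,\dots$, while $|T_r|<K$, put $s=|S_r|$ and $k=K-|T_r|$, and do the following.
>
> 1. Pull each active arm $m_r=\lfloor(1-\beta)\beta^rQ/s\rfloor$ times. Let $\hat\theta_i$ be the average of these new rewards for arm $i$ (zero if $m_r=0$). Rank the active arms so that $\hat\theta_{(1)}\ge\dots\ge\hat\theta_{(s)}$, breaking ties by any fixed rule.
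> 2. **Quartile-Elimination (QE), if $s\ge4K$.** Remove the $\lceil s/4\rceil$ lowest-ranked arms.
> 3. **Accept-Reject (AR), if $s<4K$.** Give arm $i$ the gap $\max\{\hat\theta_i-\hat\theta_{(k+1)},\ \hat\theta_{(k)}-\hat\theta_i\}$. Remove arms in decreasing order of gap, taking the higher-ranked arm first in a tie. Accept a removed arm $i$ if $\hat\theta_i\ge\hat\theta_{(k+1)}$. End the round once at most $3s/4$ arms are active or $K$ arms have been accepted in total.
> 4. Let $S_{r+1}$ and $T_{r+1}$ be the resulting active and accepted sets.
>
> **Output:** the final accepted set $T$.

We need just one property of an AR round. If $H$ is the set of the $k$ highest-ranked arms, then

$$T_{r+1}\subseteq T_r\cup H\subseteq T_{r+1}\cup S_{r+1}.\tag{1}$$

Indeed, every removed arm of $H$ is accepted. An arm outside $H$ that would pass the acceptance test has the smallest possible gap, $\hat\theta_{(k)}-\hat\theta_{(k+1)}$. It therefore comes after all of $H$ in the removal order, and the round ends before reaching it.

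In particular, the arm of rank $k+1$ stays active, so $s>k$ in every round and the gaps are well defined. Each round removes an arm, so the algorithm stops within $n$ rounds with $|T|=K$. It uses at most $\sum_r(1-\beta)\beta^rQ\le Q$ samples, and every round that is executed has

$$|S_r|\le(3/4)^rn.\tag{2}$$

**Remark 3.1.** The original description leaves rounding and ties implicit, and we have fixed conventions for both. Some rule for equal gaps is necessary: when $n=2$ and $K=1$, the two arms have the same gap and both pass the acceptance test.

## 4 Bounding the Regret and the Sample Complexity

For a vector $x$ and a set $X$ of arms, write $x(X)=\sum_{i\in X}x_i$. A set $X$ of $K$ arms is *available* before round $r$ if $T_r\subseteq X\subseteq T_r\cup S_r$. Let $\Phi_r$ be the maximum of $\theta(X)$ over these sets, and let $D_r=\Phi_r-\Phi_{r+1}$ be the loss in round $r$. After termination, set $D_r=0$. Initially every set of $K$ arms is available, and at the end only $T$ is. Hence

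$$K\mathcal L_T=\sum_rD_r.\tag{3}$$

Within a round, let $\xi_i=\hat\theta_i-\theta_i$ be the estimation error of arm $i$. Our first lemma involves no probability.

**Lemma 4.1.** *For each round $r$ there are weights $w_i\in[0,1]$, $i\in S_r$, determined by $S_r$ and the true means, such that $\sum_iw_i\le4K$ and, for every outcome of the round,*
$$D_r\le\sum_{i\in S_r}w_i|\xi_i|.$$

The reason is that exchanging an arm for an empirically better one costs at most the sum of their absolute errors. An AR round has fewer than $4K$ arms, so we can afford to charge all their errors. In a QE round, every survivor is empirically at least as good as every discarded arm. We are therefore free to choose the replacements with the smallest errors. Appendix A gives the proof.

The second lemma is a moment bound of a standard kind, which we derive from Hoeffding's lemma in Appendix B.

**Lemma 4.2.** *Let $\xi$ be the average of $m$ independent $[0,1]$-valued random variables minus its expectation, and let $\sigma\ge1/(2\sqrt m)$. For every $\lambda\ge0$,*
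$$\mathbf E\,e^{\lambda|\xi|}\le e^{\lambda\sigma+\lambda^2\sigma^2}.$$

Because the weights are fixed before the samples are drawn, this bound can be multiplied over arms and then over rounds. Doing so, in Appendix C, gives the main theorem.

**Theorem 4.3.** *For every budget $Q>0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the output $T$ of OptMAI satisfies*
$$\mathcal L_T\le104\sqrt{\frac nQ}\left(1+\sqrt{\frac{\ln(1/\delta)}K}\right)\le148\sqrt{\frac nQ\left(1+\frac{\ln(1/\delta)}K\right)}.$$

Solving for $Q$ yields the sample complexity.

**Corollary 4.4.** *For every $\epsilon>0$ and $\delta\in(0,1)$, OptMAI with budget $Q=148^2\frac n{\epsilon^2}\big(1+\frac{\ln(1/\delta)}K\big)$ returns an $\epsilon$-optimal set with probability at least $1-\delta$.*

The sharper bound for large $K$ follows by the complementation argument of Zhou et al. (2014).

**Theorem 4.5.** *If $n/2\le K<n$, an $\epsilon$-optimal set can be found with probability at least $1-\delta$ using*
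$$O\left(\frac{n-K}K\cdot\frac n{\epsilon^2}\cdot\frac{n-K+\ln(1/\delta)}K\right)$$
*samples.*

*Proof.* Replace each reward $x$ by $1-x$, select $n-K$ arms, and return the other $K$. The regret of the returned set is $(n-K)/K$ times that of the selected set in the modified instance. Apply Corollary 4.4 with $n-K$ in place of $K$ and accuracy $\epsilon K/(n-K)$. ∎

## 5 A Matching Lower Bound

The following statement contains both Theorem 5.1 and Theorem 5.5 of Zhou et al. (2014).

**Theorem 5.1.** *Let $1\le K\le n/2$, $0<\epsilon\le0.01$ and $0<\delta\le0.2$. Suppose that, on every Bernoulli instance, a possibly randomized algorithm takes at most $Q$ samples in expectation and returns an $\epsilon$-optimal set with probability at least $1-\delta$. Then*
$$Q=\Omega\left(\frac n{\epsilon^2}\left(1+\frac{\ln(1/\delta)}K\right)\right).$$

The proof, in Appendix D, plants $K$ good arms at random and then removes the advantage of $t$ of them. Taking $t=1$ gives the first term, and taking $t=K$ gives the second. It uses the following inequality, in which $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

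**Lemma 5.2** (Kaufmann et al., 2016, Lemma 1, Bernoulli case). *Suppose an algorithm stops almost surely on the Bernoulli instances $\theta,\theta'\in(0,1)^n$. Let $N_i$ be its number of pulls of arm $i$. For every event $\mathcal E$ determined by its output,*
$$\mathrm{kl}\big(\Pr\nolimits_\theta[\mathcal E],\Pr\nolimits_{\theta'}[\mathcal E]\big)\le\sum_i\mathbf E_\theta[N_i]\,\mathrm{kl}(\theta_i,\theta_i').$$

Randomized algorithms are covered by conditioning on their random bits and using the joint convexity of $\mathrm{kl}$.

For $K>n/2$, complementation and Theorem 5.1 show that Theorem 4.5 is tight when $\delta\le0.2$ and $\epsilon K/(n-K)\le0.01$. Some restriction on $\epsilon$ is necessary, because every set has regret at most $(n-K)/K$.

## 6 Conclusions and Future Work

The guarantee for OptMAI follows from one fact: each round loses at most a predetermined weighted sum of absolute errors, with total weight at most $4K$. Like the original proof, ours uses fresh samples in each round. It would be useful to find an equally short argument for the implementation that reuses earlier samples. Another question is whether the exchange step can help remove the additional terms in the matroid bound of Chen et al. (2016).

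## References

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

Cao, W., Li, J., Tao, Y., and Li, Z. On top-$k$ selection in multi-armed bandits and hidden bipartite graphs. In *NIPS*, 2015.

Chen, J., Chen, X., Zhang, Q., and Zhou, Y. Adaptive multiple-arm identification. In *ICML*, 2017. arXiv:1706.01026.

Chen, L., Gupta, A., and Li, J. Pure exploration of multi-armed bandit under matroid constraints. In *COLT*, 2016. arXiv:1605.07162.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 2016. arXiv:1407.4443.

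Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

Zhao, Y., Stephens, C. J., Szepesvári, C., and Jun, K.-S. Revisiting simple regret: Fast rates for returning a good arm. In *ICML*, 2023. arXiv:2210.16913.

Zhou, Y., Chen, X., and Li, J. Optimal PAC multiple arm identification with applications to crowdsourcing. In *ICML*, 2014. Numbering follows the full version of April 24, 2014.

## A Proof of the Exchange Inequality (Lemma 4.1)

Let $A$ consist of the $k$ arms of $S_r$ with the largest true means, with ties broken by index. Then $\Phi_r=\theta(T_r)+\theta(A)$. Suppose $B\subseteq S_r$ is a set of $k$ arms such that $T_r\cup B$ is still available after the round and $\hat\theta(B)\ge\hat\theta(A)$. Then

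$$D_r\le\theta(A)-\theta(B)\le\xi(B)-\xi(A)\le\sum_{i\in A\triangle B}|\xi_i|.\tag{4}$$

*AR round.* By (1), we may take $B=H$. Set every $w_i=1$. The total weight is $s<4K$.

*QE round.* No arm has been accepted yet, so $k=K$. Let $V=S_{r+1}$ and $v=|V|=\lfloor3s/4\rfloor\ge s/2>K$. Suppose $d\le K$ arms of $A$ were discarded. Among the $v-K+d$ arms of $V\setminus A$, let $C$ be the $d$ with the smallest $|\xi_i|$. Survivors outrank discarded arms, so we may take $B=(A\cap V)\cup C$. By the choice of $C$,

$$\sum_{i\in C}|\xi_i|\le\frac d{v-K+d}\sum_{i\in V\setminus A}|\xi_i|\le\frac Kv\sum_{i\in S_r\setminus A}|\xi_i|.$$

Since $A\triangle B\subseteq A\cup C$, inequality (4) gives the claim with $w_i=1$ on $A$ and $w_i=K/v$ elsewhere. These weights do not depend on the samples of the round, and their sum is at most $K+sK/v\le3K$. ∎

## B Proof of the Moment Bound (Lemma 4.2)

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbf E\,e^{u(X-\mathbf EX)}\le e^{u^2/8}$ for any random variable $X\in[0,1]$ and any real $u$. Put $a=\lambda\sigma$. By independence, $\mathbf E\,e^{\pm\lambda\xi}\le e^{a^2/2}$. Also $\mathbf E|\xi|\le\sqrt{\operatorname{Var}\xi}\le\sigma$. Therefore

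$$\mathbf E\,e^{\lambda|\xi|}=\mathbf E\big[e^{\lambda\xi}+e^{-\lambda\xi}-e^{-\lambda|\xi|}\big]\le2e^{a^2/2}-1+a\le e^{a^2}+a\le e^{a^2+a}.$$

The three inequalities use $e^{-z}\ge1-z$, $\;2z-1\le z^2$, and $1+a\le e^a$, respectively. ∎

## C Proof of the Main Theorem (Theorem 4.3)

If $Q<12n$, the claimed bound exceeds $1$ and holds trivially. So assume $Q\ge12n$. By (2) and $1-\beta>1/12$,

$$m_r\ge\left\lfloor\frac{e^{r/5}Q}{12n}\right\rfloor\ge\frac{e^{r/5}Q}{24n}.$$

Thus Lemma 4.2 applies in round $r$ with $\sigma_r=e^{-r/10}\sqrt{6n/Q}$. Put $\sigma=\sum_{r\ge0}\sigma_r\le26\sqrt{n/Q}$.

Given the history before round $r$, the weights of Lemma 4.1 are fixed and the errors $\xi_i$ are independent. Since $\sum_iw_i^2\le\sum_iw_i\le4K$, for every $\lambda\ge0$ we have

$$\mathbf E\big[e^{\lambda D_r}\mid\text{history}\big]\le\prod_{i\in S_r}e^{\lambda w_i\sigma_r+\lambda^2w_i^2\sigma_r^2}\le e^{4K(\lambda\sigma_r+\lambda^2\sigma_r^2)}.$$

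The resulting bound also holds after termination, when $D_r=0$. Taking conditional expectations one round at a time, and using (3) and $\sum_r\sigma_r^2\le\sigma^2$, we get

$$\mathbf E\,e^{\lambda K\mathcal L_T}\le e^{4K(\lambda\sigma+\lambda^2\sigma^2)}.$$

For $x>0$, Markov's inequality with $\lambda=x/(2\sigma)$ gives

$$\Pr\big[\mathcal L_T>4\sigma(1+x)\big]\le e^{4K(\lambda^2\sigma^2-\lambda\sigma x)}=e^{-Kx^2}.$$

Taking $x=\sqrt{\ln(1/\delta)/K}$ proves the first bound. The second follows from $1+x\le\sqrt{2(1+x^2)}$. ∎

## D Proof of the Lower Bound (Theorem 5.1)

For $B\subseteq[n]$ with $|B|\le K$, let $\Pr_B$ refer to the instance with means $\frac12+10\epsilon$ on $B$ and $\frac12$ elsewhere. On this instance, $T$ is $\epsilon$-optimal exactly when $|B\setminus T|\le K/10$.

Fix $t\in\{1,K\}$. Draw a uniformly random set $A$ of $K$ arms and a uniformly random subset $J\subseteq A$ of size $t$, and put $B=A\setminus J$. Let $\mathcal E=\{|T\cap J|\ge0.9t\}$. Let $p$ and $q$ be the averages of $\Pr_B[\mathcal E]$ and $\Pr_A[\mathcal E]$ over this draw.

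Given $B$, the set $J$ is uniform among the $t$-subsets of the $n-K+t\ge n/2$ other arms, and it is independent of the run on instance $B$. That run therefore pulls the arms of $J$ at most $2tQ/n$ times on average. The two instances differ only on $J$, and

$$\mathrm{kl}\big(\tfrac12,\tfrac12+10\epsilon\big)=-\tfrac12\ln(1-400\epsilon^2)\le400\epsilon^2.$$

Lemma 5.2 and the joint convexity of $\mathrm{kl}$ now give

$$\mathrm{kl}(p,q)\le ty,\qquad\text{where }y=800\epsilon^2Q/n.\tag{5}$$

*The case $t=1$.* A successful output on instance $A$ contains at least $0.9K$ arms of $A$, so $q\ge0.8\cdot0.9=0.72$. A successful output on instance $B$ has $|T\setminus B|=1+|B\setminus T|\le1+K/10$. This is at most a $0.55$ fraction of the $n-K+1\ge K+1$ arms outside $B$, so $p\le1-0.8\cdot0.45=0.64$. Pinsker's inequality $\mathrm{kl}(p,q)\ge2(p-q)^2$ and (5) yield $y\ge0.0128$.

*The case $t=K$.* Here $J=A$, so $q\ge1-\delta$. On the instance $B=\emptyset$, the output is independent of $J$, so $|T\cap J|$ has mean $K^2/n\le K/2$. Markov's inequality gives $p\le5/9$. By (5),

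$$Ky\ge\mathrm{kl}(p,q)\ge(1-p)\ln\frac1{1-q}-\ln2\ge\frac49\ln\frac1\delta-\ln2.$$

The second case shows that $1+\ln(1/\delta)/K\le1+\frac94(y+\ln2)$. By the first case, the right-hand side is $O(y)=O(\epsilon^2Q/n)$. ∎
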